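# The Critical Truncation Ratio of σ-Self-Adaptation with Unlinked Step-Sizes or Dominant Recombination

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a linear function, unbiased σ-self-adaptation with intermediate multi-recombination enlarges the step-size when fewer than half of the offspring are selected. We ask what replaces one half when search points are copied instead of averaged and the step-size is inherited separately. The population is then skewed, and symmetry gives no answer. We prove that, for large populations and a small learning parameter, the critical ratio μ/λ is
$$p^*=\exp\left(-\frac{\zeta(3/2)^2}{4\pi}\right)=0.5809\ldots,$$
where ζ is the Riemann zeta function, and we determine the growth rate of log σ explicitly. The same constant governs dominant recombination if the gradient is parallel to a coordinate axis. If the gradient is spread over many coordinates, the critical ratio returns to 1/2. Between the two ratios, rotating a linear function turns exponential growth of the step-size into premature convergence.

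**Keywords**

Evolution strategy, self-adaptation, dominant recombination, linear fitness function, travelling wave.

## 1 Introduction

In σ-self-adaptation (σSA), each individual of an evolution strategy (ES) carries a step-size, which is mutated and then used to mutate the search point. Selection sees only the search point. On a linear function a larger step-size is always desirable, so the long-run growth rate of log σ should be positive.

Hansen (2006) studies this demand for (μ,λ)-selection. For a point-symmetric offspring distribution and unbiased operators on log σ, he locates the boundary between success and failure at μ = λ/2. A similar rule is known in quantitative genetics (Hill and Zhang, 2004). To test the symmetry assumption, Hansen also simulates the ES$_{\rm unlink}$, in which an offspring copies its search point from one random parent and its step-size from an independently drawn parent. For λ = 20 the boundary moves to between μ = 11 and μ = 12. This paper asks whether the shift survives in large populations, and how large it is.

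The rigorous analyses of step-size growth that we know of sample all offspring around a single point (Auger, 2005; Chotard et al., 2012; Touré et al., 2023). The drift of log σ on a linear function then reduces to order statistics of one known distribution. In the ES$_{\rm unlink}$, the offspring distribution is itself a result of the past run. Beyer (2001) approximates such populations by series expansions, and models dominant recombination by a normally distributed surrogate mutation. A normal model necessarily predicts the ratio 1/2. We will see that this prediction is right for some linear functions and wrong for others.

For $0<p<1$, with Φ the standard normal distribution function, let
$$c=\sqrt{2\log(1/p)},\qquad A=c\,\exp\Big(-\sum_{k\ge1}\frac{\Phi(-c\sqrt k)}{k\,p^{k}}\Big),\qquad \gamma(p)=A\Big(c-\frac{\zeta(3/2)}{\sqrt{2\pi}}\Big).\tag{1}$$
The sign of γ(p) is that of $p^*-p$. Our main result is that log σ grows in the ES$_{\rm unlink}$ at the rate $\mu\tau^2(\gamma(p)+o(1))$, if λ → ∞, μ/λ → p, and the learning parameter τ is at most $\lambda^{-5}$.

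Several tools come from the theory of front propagation. At constant step-size the ES is a branching-selection system of the kind studied by Brunet and Derrida (1997) and Bérard and Gouéré (2010). Berestycki and Tough (2024) prove that its Brownian analogue takes the shape of the slowest travelling wave. They combine a bound on the speed with the crossing argument of Kolmogorov et al. (1937), and our auxiliary Proposition 2 adapts their strategy. The description of the wave by ladder heights is known from conditioned random walks (Iglehart, 1974; see also Groisman and Jonckheere, 2016). The connection between Gaussian ladder heights and ζ is also known (Chang and Peres, 1997). To our knowledge the results on self-adaptation, Theorems 1–3, are new.

Section 2 explains why the ratio moves, and Section 3 defines the algorithms. Section 4 finds the shape of the population at constant step-size. Section 5 proves the theorems, Section 6 compares them with Hansen's data, and Section 7 concludes.

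## 2 Motivation: The Cut and the Mode

Let φ be the standard normal density and $\psi(z)=z\varphi(z)$. Consider an offspring that inherits a random fitness $X$ and adds a normal mutation with step-size $e^a$. It passes a cut $b$ with probability $\mathrm E\,\Phi(e^{-a}(X-b))$. The derivative at $a=0$ is
$$\mathrm E\,\psi(b-X)=-q'(b),\tag{2}$$
where $q$ is the density of the offspring fitness for $a=0$.

A slightly larger step-size is therefore favored exactly when the cut lies on a falling part of $q$. For a unimodal density, the critical situation is a cut at the *mode*. Under symmetry the mode is the median, which gives μ = λ/2.

Repeated truncation without averaging produces a long upper tail, so we expect more than half of the offspring to lie above the mode. To make this precise, we need the shape of the population, and we must show that the variation of the step-sizes does not destroy it.

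## 3 The Evolutionary Algorithm

We maximize $f(\boldsymbol x)=\langle\boldsymbol v,\boldsymbol x\rangle$ on $\mathbb R^n$, where $\|\boldsymbol v\|_2=1$. Let $1\le\mu<\lambda$, $m=\lambda/\mu$ and $\tau>0$. The customary choice is $\tau=1/\sqrt{2n}$.

The parents are numbered by rank. Generation $t$ turns population $t$ into population $t+1$ by creating the offspring
$$\sigma_k'=\langle\sigma\rangle_k\exp(\tau N_k),\qquad \boldsymbol x_k'=\langle\boldsymbol x\rangle_k+\sigma_k'\boldsymbol Z_k,\qquad k=1,\dots,\lambda,$$
and keeping the μ best. Here $N_k$ and $\boldsymbol Z_k$ are standard normal. We also draw indices $I_k$ and $J_{k,j}$ uniformly from $\{1,\dots,\mu\}$. All these random numbers are independent.

In *dominant recombination*, coordinate $j$ of $\langle\boldsymbol x\rangle_k$ is copied from parent $J_{k,j}$. We combine it with Hansen's three operators for the step-size.

- **ES$_{\rm Dw/o}$:** $\langle\sigma\rangle_k$ is the step-size of parent $I_k$.
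- **ES$_{\rm DG}$:** $\langle\sigma\rangle_k$ is the geometric mean of the parental step-sizes.
- **ES$_{\rm DA}$:** $\langle\sigma\rangle_k$ is their arithmetic mean.

The **ES$_{\rm unlink}$** differs from the ES$_{\rm Dw/o}$ only in copying the whole vector from parent $J_{k,1}$. On every linear function, its fitness values and step-sizes evolve exactly as those of the ES$_{\rm Dw/o}$ on $f(\boldsymbol x)=x_1$. It therefore needs no separate treatment.

Let $s_t$ be the geometric mean of the step-sizes in population $t$, or their arithmetic mean in the ES$_{\rm DA}$. Let $\Theta_t$ be the range, that is, maximum minus minimum, of their logarithms. Let $M_t$ be $\max_k|N_k|$ in generation $t$. For fixed $q$, its $L^q$ norm $\|M_t\|_q$ is $O(\sqrt{\log\lambda})$.

**Lemma 1** *Up to translation and scaling, the population has a stationary version. Let $r=\mathrm E\log(s_1/s_0)$ in this version. From every initial population, $t^{-1}\log\sigma_i^{(t)}\to r$ almost surely for each $i$. If $r<0$, the fitness remains bounded almost surely.*

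**Proof** Divide all step-sizes and all differences between parents by $s_t$. This gives a Markov chain, and $\log(s_{t+1}/s_t)$ is a function of its state and the random numbers of generation $t$. After a generation in which all $I_k$ and $J_{k,j}$ equal 1, the state depends only on the random numbers of that generation. Such generations have positive probability. Indexing the generations by $\mathbb Z$ thus gives a stationary ergodic version with which every run eventually agrees.

We always have $\Theta_{t+1}\le\Theta_t+2\tau M_t$, and $\Theta_{t+1}\le2\tau M_t$ if all $I_k=1$. Hence the stationary $\Theta_t$ is integrable, and $\Theta_t/t\to0$. Since $|\log(s_{t+1}/s_t)|\le\Theta_t+\tau M_t$, the ergodic theorem gives the limit. If $r<0$, the lengths of all mutations have a finite sum, so every coordinate remains bounded. □

Now fix a population, scaled so that $s_t=1$. Offspring $k$ has fitness $X_k+e^{a_k}Z_k$, where $X_k=f(\langle\boldsymbol x\rangle_k)$, $a_k=\log\sigma_k'$ and $Z_k=f(\boldsymbol Z_k)$ are independent, and $\mathrm Ea_k=0$. Let $V$ be the variance of $\log\langle\sigma\rangle_1$, which is zero for the ES$_{\rm DG}$ and ES$_{\rm DA}$. Let $B$ be the μ-th largest fitness among offspring $2,\dots,\lambda$. The finite-population counterpart of (2) is
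$$\Gamma=m\,\mathrm E\,\psi(B-X_1),\qquad |\Gamma|\le m.$$
Both $V$ and Γ are functions of the population.

We will use the bound
$$d_{\rm TV}\big(\mathcal N(0,e^{2a}),\mathcal N(0,1)\big)\le|a|.\tag{3}$$
It holds because the derivative of the density with respect to $a$ has $L^1$ norm $\mathrm E|Z_1^2-1|\le2$.

**Lemma 2** *Given the population, the expectation of $\log(s_{t+1}/s_t)$ equals*
$$(V+\tau^2)\Gamma+O(\mathrm E|a_1|^3)$$
*in the ES$_{\rm Dw/o}$ and ES$_{\rm DG}$. In the ES$_{\rm DA}$ it equals*
$$\tau^2(\Gamma+\tfrac12)+O\big(\tau^2/\lambda+\tau^3\log^{3/2}\lambda\big).$$
*The constants depend only on an upper bound for $m$.*

**Proof** A bar denotes the average over the selected offspring. By exchangeability,
$$\mathrm E\,\bar a=m\,\mathrm E\big[a_1\Phi(e^{-a_1}(X_1-B))\big].$$
The function $a\mapsto\Phi(-e^{-a}u)$ has derivative ψ(u) at 0, and its second derivative is bounded by $\sup_z|z^3-z|\varphi(z)<1$. Since $a_1$ is centered and independent of $(X_1,B)$, Taylor's formula gives the first claim.

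In the ES$_{\rm DA}$ we have $a_k=\tau N_k$ and
$$\log\overline{e^a}=\bar a+\tfrac12\tau^2\big(\overline{N^2}-\bar N^2\big)+O(\tau^3M_t^3).$$
Replacing $a_1$ by 0 in the mutation of offspring 1 makes selection independent of $N_1$. Hence (3) gives
$$\mathrm E[N_1^2-1;\ 1\text{ selected}]=O(\tau),\qquad \mathrm E[N_1N_2;\ 1\text{ and }2\text{ selected}]=O(\tau).$$
Thus $\mathrm E\,\overline{N^2}=1+O(\tau)$ and $\mathrm E\,\bar N^2=O(1/\lambda+\tau)$. □

## 4 The Population at Constant Step-Size

We describe a distribution by its tail function $U(x)=\Pr(X>x)$, and write $\|\cdot\|$ for the supremum norm. In an infinite population, mutation with step-size 1 followed by selection of the best fraction $p$ is the map
$$\mathcal TU=\min(1,\ p^{-1}\,U*\varphi).$$
It commutes with translations and is Lipschitz with constant $1/p$.

**Proposition 1** *There is a probability density $w$ on $[0,\infty)$ whose tail function $W$ satisfies $(W*\varphi)(c)=p$ and $\mathcal TW=W(\cdot-c)$, and for which*
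$$p^{-1}\int\psi(c-x)\,w(x)\,dx=\gamma(p).$$

**Proof** Let $S_k$ be the random walk with standard normal steps and $S_0=0$. Let $0=H_0<H_1<\dots$ be its successive record values, and put $R(x)=\sum_{j\ge0}\Pr(H_j\le x)$. This renewal function vanishes for $x<0$, equals 1 at 0, and grows at most linearly. We use two classical identities:
$$R(x)=(R*\varphi)(x)\qquad(x\ge0),\tag{4}$$
$$\hat R(u):=\int_{[0,\infty)}e^{-ux}\,dR(x)=\exp\sum_{k\ge1}\frac1k\,\mathrm E[e^{-uS_k};\,S_k>0]\qquad(u>0).\tag{5}$$
The first is Lemma 1 of Tanaka (1989), applied to a symmetric walk. The second is the Spitzer–Baxter identity (Feller, 1971, XVIII.3).

Put $w(x)=Ae^{-cx}R(x)$. Since $\mathrm E[e^{-cS_k};S_k>0]=p^{-k}\Phi(-c\sqrt k)$, we have $\int w=A\hat R(c)/c=1$. Completing the square and using (4),
$$(w*\varphi)(x+c)=Ae^{-cx-c^2/2}(R*\varphi)(x)=p\,w(x)\qquad(x\ge0).\tag{6}$$
Integration gives both statements about $W$. Differentiating (6) at $0+$ and using $\varphi'=-\psi$ gives
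$$p^{-1}\int\psi(c-x)w(x)\,dx=-w'(0+)=A\big(c-R'(0+)\big).$$

By (4), $R'$ is continuous on $[0,\infty)$ and grows at most linearly. Hence $R'(0+)=\lim_{u\to\infty}u(\hat R(u)-1)$. As $u\to\infty$, the quantity $u\,\mathrm E[e^{-uS_k};S_k>0]$ increases to $(2\pi k)^{-1/2}$. Therefore (5) yields
$$R'(0+)=\sum_{k\ge1}\frac1{k\sqrt{2\pi k}}=\frac{\zeta(3/2)}{\sqrt{2\pi}}.\qquad\square$$

**Lemma 3** *Let λ → ∞ and μ/λ → p. Suppose that, along a sequence of populations, $a_1\to0$ in probability and $X_1-L$ converges in distribution to the law with density $w$, for suitable constants $L$. Then $\Gamma\to\gamma(p)$.*

**Proof** The offspring fitness minus $L$ converges to the law with the positive density $w*\varphi$, whose upper $p$-quantile is $c$. So $B-L\to c$ in probability. As ψ is bounded and continuous, Proposition 1 gives the claim. □

Next we show that every population soon becomes at least about as wide as $W$. Let $W_0=1_{(-\infty,0)}$, define $d_k$ by $(W_k*\varphi)(d_k)=p$, and put $W_{k+1}=(\mathcal TW_k)(\cdot+d_k)$. For $k\ge1$, the function $W_k$ is positive and $1/p$-Lipschitz, and $W_k(x)=1$ exactly for $x\le0$.

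**Lemma 4** *For every tail function $U$, every $k\ge1$ and all real $L$ and $a$,*
$$\mathcal T^kU(L)>W_k(a)\quad\Longrightarrow\quad\mathcal T^kU(L+x)\ge W_k(a+x)\ \text{ for all }x\ge0.\tag{7}$$
*Moreover, $\|W_k-W\|\to0$.*

**Proof** Call a bounded function $D$ *rising* if there are no $x<y$ with $D(x)>0>D(y)$. A rising $D$ either has constant sign, or is $\le0$ to the left and $\ge0$ to the right of some $x_0$. In the second case,
$$\frac{(D*\varphi)(x)}{\varphi(x-x_0)}=\int D(y)\,e^{(x-x_0)(y-x_0)-(y-x_0)^2/2}\,dy$$
is nondecreasing in $x$. So in both cases $D*\varphi$ is rising. A rising difference also stays rising when the same nondecreasing function is applied to both terms. Thus $\mathcal T$ preserves rising differences. The difference between $U$ and any translate of $W_0$ is rising, and (7) follows.

Now $W_{k+1}$ and $W$ are translates of $\mathcal T^kW_1$ and $\mathcal T^kW$, and both equal 1 at 0. Letting $a\downarrow0$ in (7) gives $W_k\le W_{k+1}$ and $W_k\le W$. Hence $W_k$ increases to a continuous $W_\infty\le W$, and $d_k$ increases to some $d\le c$. In the limit,
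$$p\,W_\infty(x)=(W_\infty*\varphi)(x+d)\qquad(x\ge0).\tag{8}$$

Let $b=\max(d,0)$ and $F(x)=e^{bx}W_\infty(x)>0$. Replacing $d$ by $b$ cannot increase the right side of (8), so $pF\ge e^{-b^2/2}F*\varphi$ on $[0,\infty)$. Divide by $F$, integrate over $[0,u]$, and use $F(y)/F(x)+F(x)/F(y)\ge2$. This gives
$$pu\ge e^{-b^2/2}\int_0^u\!\!\int_0^u\varphi(x-y)\,dx\,dy=e^{-b^2/2}(u-O(1)).$$
Letting $u\to\infty$ shows $b\ge c$, so $d=c$. Then (8) gives $((W-W_\infty)*\varphi)(c)=0$, and hence $W_\infty=W$. Pointwise convergence of tail functions to a continuous tail function is uniform. □

We return to finite populations. The *frozen process* has fitness values $y_1\ge\dots\ge y_\mu$ and keeps the μ largest of the offspring values $y_{J_{k,1}}+Z_k$. Let $U_t$ be its empirical tail function, $L_t$ its smallest value, and $\tilde U_t=U_t(L_t+\cdot)$.

**Proposition 2** *Let λ → ∞, μ/λ → p ∈ (0,1) and $T=\lceil\log^2\lambda\rceil$. Uniformly in the initial population,*
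$$\frac1T\sum_{t=0}^{T-1}\mathrm E\,\|\tilde U_t-W\|\to0.$$

**Proof** *Step 1: the range becomes small.* Let $T_1=\lceil C\log\lambda\rceil$, and let $z$ be the largest $|Z_k|$ in the first $T_1$ generations. With probability tending to one, $z\le2\sqrt{\log\lambda}$.

Suppose that population $T_1$ has best value $y^*$ and range greater than $2T_1z$. Since $L_{t+1}\ge L_t-z$, we have $L_t<y^*-(T_1+t)z$ for $t\le T_1$. The initial ancestor of the best individual has value at least $y^*-T_1z$. Its descendants at time $t$ therefore have values at least $y^*-(T_1+t)z$. Thus its family survives until $T_1$, and none of its members is ever discarded.

We bound the probability of this event for a given ancestor. A family of ν parents has a binomial number ν′ of offspring, with mean $m\nu$ and variance at most $m\nu$. Put $h=2m/(m-1)$ and $\alpha=m\nu+h$. Apply the identity
$$\frac1x=\frac1\alpha-\frac{x-\alpha}{\alpha^2}+\frac{(x-\alpha)^2}{\alpha^2x}$$
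to $x=\nu'+h\ge h$. For $\nu\ge1$ it gives
$$\mathrm E\,\frac{\nu+h}{\nu'+h}\le\frac{\nu+h}{\alpha}+\frac{m\nu}{\alpha h}=1-\frac{(m-1)\nu}{2\alpha}\le\rho:=1-\frac{m-1}{2(m+h)}.$$
Iterate this inequality on the event in question. The family starts with one member and ends with at most μ, so the event has probability at most $\rho^{T_1}(\mu+h)/(1+h)\le\mu\rho^{T_1}$. For $C=C(p)$ large, the sum over all μ ancestors tends to zero.

Because $T_1=o(T)$, we may restart at time $T_1$ and assume that the initial range is $O(\log^{3/2}\lambda)=o(T)$. From now on $t$ is uniform on $\{0,\dots,T-1\}$ and independent of the process, and $\Delta_t=L_{t+1}-L_t$.

*Step 2: the speed is at most $c$.* The expectation of $\sum_ie^{cy_i}$ grows by a factor of at most $me^{c^2/2}=e^{c^2+o(1)}$ per generation. By Jensen's inequality, $\mathrm E[L_T-L_0]\le(c+o(1))T$. That is,
$$\mathrm E\,\Delta_t\le c+o(1).\tag{9}$$

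*Step 3: the population is at least as wide as $W$.* Let $\eta_t$ be the supremum distance between $U_t*\varphi$ and the empirical tail function of the λ offspring. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(\eta_t>x)\le2e^{-2\lambda x^2}$. Also,
$$\|U_{t+1}-\mathcal TU_t\|\le m\eta_t+|m-1/p|.$$
For fixed $k$, it follows that $\|U_t-\mathcal T^kU_{t-k}\|\to0$ in probability. The event $t<k$ is negligible.

Fix $a>0$, and suppose this norm is less than $\min(a,1-W_k(a))$. Since $U_t=1$ to the left of $L_t$, continuity gives $\mathcal T^kU_{t-k}(L_t)>W_k(a)$. By (7), for $x\ge0$,
$$\tilde U_t(x)\ge W_k(a+x)-a\ge W(x)-\|W-W_k\|-a(1+1/p).$$
For $x<0$ both $\tilde U_t$ and $W$ equal 1. Taking $k$ large and $a$ small shows that
$$\varepsilon_t:=\sup_x\,(W-\tilde U_t)^+(x)\to0\quad\text{in probability.}$$

*Step 4: a wider population would be too fast.* Exactly μ − 1 offspring exceed $L_{t+1}$, so
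$$(\tilde U_t*\varphi)(\Delta_t)\to p\quad\text{in probability.}\tag{10}$$
The function $W*\varphi$ is strictly decreasing and equals $p$ at $c$. With Step 3, this implies $(c-\Delta_t)^+\to0$ in probability.

The increment $\Delta_t$ is at least the μ-th largest of the $Z_k$. The square of that number is at most $\sum_kZ_k^2/\min(\mu,\lambda-\mu)$, which has bounded expectation. Hence $\mathrm E(c-\Delta_t)^+\to0$, and (9) gives $\mathrm E|\Delta_t-c|\to0$.

Using (10) again,
$$\int|\tilde U_t-W|(x)\,\varphi(c-x)\,dx\le(\tilde U_t*\varphi)(c)-p+2\varepsilon_t\to0$$
in probability. Both functions are tail functions and $W$ is continuous, so $\|\tilde U_t-W\|\to0$ in probability, and hence in mean. □

## 5 Theoretical Results

We begin with recombined step-sizes, where a very weak condition on τ suffices.

**Theorem 1** *Let $f(\boldsymbol x)=x_1$, λ → ∞, μ/λ → p ∈ (0,1) and $\tau\log^5\lambda\to0$. Then*
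$$r=\tau^2\big(\gamma(p)+o(1)\big)\ \text{ in the ES}_{\rm DG},\qquad r=\tau^2\big(\gamma(p)+\tfrac12+o(1)\big)\ \text{ in the ES}_{\rm DA}.$$

**Proof** Start the stationary version with $s_0=1$. Run a frozen process from the same fitness values, with the same $J_{k,1}$ and $Z_k$, for $T$ generations. With probability tending to one, all $|N_k|$ and $|Z_k|$ are at most $2\sqrt{\log\lambda}$. On this event every log step-size is $O(T\tau\sqrt{\log\lambda})=o(1)$, and corresponding mutations differ by $O(T\tau\log\lambda)$.

Sorting does not increase the maximum distance between two vectors. The two populations therefore differ, rank by rank, by $O(T^2\tau\log\lambda)=o(1)$. By Proposition 2 and Lemma 3, $\Gamma\to\gamma(p)$ in probability at a uniformly drawn time. Boundedness and stationarity give $\mathrm E\,\Gamma\to\gamma(p)$. Lemma 2 completes the proof. □

Without recombination of the step-sizes, their variance accumulates over about μ generations. Selection acts on this variance, and the rate gains a factor μ.

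**Theorem 2** *Let λ → ∞, μ/λ → p ∈ (0,1) and $0<\tau\le\lambda^{-5}$. For the ES$_{\rm unlink}$ on any linear function, and for the ES$_{\rm Dw/o}$ on $f(\boldsymbol x)=x_1$,*
$$r=\mu\tau^2\big(\gamma(p)+o(1)\big).$$

**Proof** The symbol $\tilde O$ hides powers of log λ. Put $\ell=\lceil\lambda\log^2\lambda\rceil$ and $\delta=\lambda^{-5/2}$.

*Step 1: a neutral copy.* Given a population with $s_0=1$, define a copy in which step-sizes are inherited and mutated as usual, but search points are always mutated with step-size 1. Its fitness values form a frozen process.

Conditionally on all $J_{k,1}$ and $Z_k$ of the copy, the pairs $(I_k,N_k)$ of its selected offspring are independent and have their original distribution. So, given the initial population, the step-sizes of the copy are independent of its fitness values. Two step-size lineages, traced backwards through the $I_k$, merge with probability $1/\mu$ per generation. The variance $\hat V_t$ of the log step-sizes satisfies $\mathrm E\hat V_{t+1}=(1-1/\mu)(\mathrm E\hat V_t+\tau^2)$. Hence, given the initial population,
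$$\mathrm E[\hat V_t+\tau^2]=\mu\tau^2+(1-1/\mu)^t\big(V_0-(\mu-1)\tau^2\big).\tag{11}$$

Give the ES and the copy the same $I_k$, $J_{k,1}$ and $N_k$, and couple their fitness mutations maximally. By (3), the probability that they separate within $h$ generations is at most
$$h\lambda\,(\Theta_0+h\tau\,\mathrm EM_0).\tag{12}$$

*Step 2: the stationary spread of the step-sizes.* Divide time into windows of ℓ generations. For each window let $\xi=2\tau\sum M_t$, summed over the window. Say that a window *coalesces* if all parents at its end have the same step-size ancestor at its beginning. Over any window Θ increases by at most ξ. After a coalescing window, $\Theta\le\xi$.

From any population, a window coalesces with probability at least $\mu^{-\lambda}$. If it begins with $\Theta\le\delta$, the probability is at least 1/2 for large λ. Indeed, (12) is then $\tilde O(\lambda^{-1/2})$, and the copy fails to coalesce with probability at most $\mu^2(1-1/\mu)^\ell\to0$.

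Since $\mathrm Ee^{M_0}\le4\lambda$, the sum of ξ over ℓ consecutive windows exceeds δ with probability at most
$$(4\lambda)^{\ell^2}e^{-\delta/(2\tau)}\le e^{-\lambda^2}$$
for large λ. Outside such an event, each of the ℓ windows following a coalescing window begins with $\Theta\le\delta$.

In the stationary version, count windows backwards from time 0, and let $K$ be the number of the first one that coalesces. The preceding bounds and the Markov property give
$$\Pr(K=j+1)\le\big(2^{-\min(j,\ell)}+e^{-\lambda^2}\big)\,(1-\mu^{-\lambda})^{(j-\ell)^+}.$$
Because $\lambda\log\mu=o(\ell)$, every moment of $K$ is bounded as λ → ∞. Now $\Theta_0$ is at most the sum of ξ over the last $K$ windows. The Minkowski and Cauchy–Schwarz inequalities yield, for each fixed $q\ge1$,
$$\|\Theta_0\|_q\le\|\xi\|_{2q}\sum_{j\ge1}\Pr(K\ge j)^{1/(2q)}=\tilde O(\tau\lambda).\tag{13}$$

*Step 3: the rate.* Start the ES and its copy from the stationary population. Draw $t$ independently and uniformly from $\{\ell,\dots,\ell+T-1\}$. By (13), the expected error term in Lemma 2 is $\tilde O(\tau^3\lambda^3)$, so
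$$r=\mathrm E[(V_t+\tau^2)\Gamma_t]+o(\mu\tau^2).\tag{14}$$

Put $Y=\Theta_0+2\tau\sum_{u=0}^{2\ell}M_u$. Then $V_t\le Y^2$, $\hat V_t\le Y^2$ and $\|Y\|_8=\tilde O(\tau\lambda)$. Let $\mathcal F$ be the event that the coupling fails within $2\ell$ generations or that $Y>1/\lambda$. By (12), (13) and Markov's inequality, $\Pr(\mathcal F)=\tilde O(\lambda^{-2})$. Hölder's inequality gives
$$\mathrm E[Y^2+\tau^2;\mathcal F]=\tilde O(\tau^2\lambda^2\cdot\lambda^{-3/2})=o(\mu\tau^2).\tag{15}$$

Fix $\varepsilon>0$. For $\eta>0$, let $\mathcal B$ be the event that $\|\tilde U_t-W\|>\eta$ in the copy. Outside $\mathcal F$, we have $V_t=\hat V_t$, and all log step-sizes are within $1/\lambda$ of zero. By Lemma 3 we can therefore choose η such that, for large λ, $|\Gamma_t-\gamma(p)|\le\varepsilon$ outside $\mathcal F\cup\mathcal B$.

Proposition 2, applied from time ℓ, gives $\Pr(\mathcal B)\to0$. Given $t$ and the initial population, $\mathcal B$ is independent of $\hat V_t$. The last term of (11) is $o(\mu\tau^2)$ in $L^1$, by (13) and $(1-1/\mu)^t\le e^{-\log^2\lambda}$. Consequently,
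$$\mathrm E[\hat V_t+\tau^2]=\mu\tau^2(1+o(1)),\qquad\mathrm E[\hat V_t+\tau^2;\mathcal B]=o(\mu\tau^2).$$
With (14) and (15), this gives $|r/(\mu\tau^2)-\gamma(p)|\le\varepsilon+o(1)$. □

**Corollary 1** *Under the respective assumptions of Theorems 1 and 2, and for large λ, the ES$_{\rm unlink}$, ES$_{\rm Dw/o}$ and ES$_{\rm DG}$ behave almost surely as follows. If $p<p^*$, all step-sizes grow exponentially. If $p>p^*$, they decay exponentially and the fitness remains bounded. In the ES$_{\rm DA}$ they grow exponentially for every $p$.*

**Proof** Let $c^*=\zeta(3/2)/\sqrt{2\pi}=1.0421\ldots$. Then $c>c^*$ is equivalent to $p<p^*$. Since $0<A\le c$, we also have $\gamma(p)\ge-(c^*)^2/4>-1/2$. Now apply Lemma 1. □

Dominant recombination depends on the coordinate system. When many coordinates contribute to the fitness, it restores symmetry through the central limit theorem. The following result holds at every fixed population size.

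**Theorem 3** *Fix μ < λ with μ ≠ λ/2. There is an $\varepsilon>0$, independent of $n$, with the following property. If $\tau\le\varepsilon$ and $\max_j|v_j|\le\varepsilon$, then in the ES$_{\rm Dw/o}$ and ES$_{\rm DG}$ the rate $r$ has the sign of λ − 2μ.*

**Proof** Consider any sequence with τ → 0 and $\max_j|v_j|\to0$. We use the stationary version with $s_0=1$. Constants $C$ depend only on μ and λ.

For $u\ge1$, let $-K_u$ be the last generation not later than $-u$ in which all $I_k=1$. Put $\Xi_u=2\tau\sum_{i=1}^{K_u}M_{-i}$. Every step-size created in generation $-u$ is at most $e^{\Xi_u}$, and $\Theta_0\le\Xi_1$. The variable $K_u-u$ is geometric and independent of the $M_t$. Hence $\Theta_0/\tau$ has bounded moments, and for small τ,
$$\mathrm Ee^{3\Xi_u}\le2\kappa^u,\qquad\text{where }\kappa=\mathrm Ee^{6\tau M_0}\to1.$$

Let $D_j$ be the range of coordinate $j$ in population 0. In each generation, this range increases by at most twice the largest mutation of that coordinate. Its previous value is erased whenever $J_{k,j}=1$ for all $k$, whatever is selected. Since the $J_{k,j}$, the $\boldsymbol Z_k$ and $\Xi_u$ are independent, for small τ we have
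$$\|D_j\|_3\le C\sum_{u\ge1}(1-\mu^{-\lambda})^{(u-1)/3}\kappa^{u/3}\le C.$$

Given the population, $X_1-\mathrm EX_1$ is a sum of independent centered terms bounded by $|v_j|D_j$. Let $Q$ be its variance. Averaging over the population,
$$\mathrm EQ\le C,\qquad\mathrm E\sum_j|v_j|^3D_j^3\le C\max_j|v_j|\to0.\tag{16}$$

Take any sequence of populations along which $Q\to Q_\infty<\infty$, $\sum_j|v_j|^3D_j^3\to0$ and $\Theta_0\to0$. By Lyapunov's theorem, or Chebyshev's inequality if $Q_\infty=0$, the variable $X_1-\mathrm EX_1$ converges to $\mathcal N(0,Q_\infty)$. Then (2) gives
$$\Gamma\to\frac{e_{\mu,\lambda}}{1+Q_\infty},\qquad e_{\mu,\lambda}=m\,\mathrm E\,\psi(B_0),$$
where $B_0$ is the μ-th largest of λ − 1 independent standard normal numbers. By (16), it follows that $\Gamma-e_{\mu,\lambda}/(1+Q)\to0$ in probability. Lemma 2 and the moment bounds for $\Theta_0/\tau$ yield
$$\frac r{\tau^2}=e_{\mu,\lambda}\,\mathrm E\,\frac{1+V/\tau^2}{1+Q}+o(1).$$
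By Jensen's inequality the expectation is at least $1/(1+C)$.

Finally, the densities of $B_0$ at $b$ and at $-b$ have the ratio $(\Phi(b)/\Phi(-b))^{\lambda-2\mu}$. Since ψ is odd and positive for $b>0$, the number $e_{\mu,\lambda}$ has the sign of λ − 2μ. □

**Corollary 2** *Let $1/2<p<p^*$, let λ be sufficiently large, and put $\mu=\lfloor p\lambda\rfloor$ and $\tau=1/\sqrt{2n}$. For all sufficiently large $n$, the step-sizes of the ES$_{\rm Dw/o}$ and ES$_{\rm DG}$ almost surely grow exponentially on $x_1$. On $x_1+\dots+x_n$ they almost surely decay exponentially, and the fitness remains bounded.*

**Proof** By Theorems 1 and 2, for large λ the rate on $x_1$ is positive for all $\tau\le\lambda^{-5}$. Fix such a λ, and apply Theorem 3 and Lemma 1 with $v_j=n^{-1/2}$. □

## 6 Comparison with Experimental Results

Table 1 collects the critical ratios for $\tau=1/\sqrt{2n}$.

*Table 1: Ratio μ/λ at which the growth rate of log σ changes sign.*

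| Strategy | Gradient | Regime | Ratio |
|---|---|---|---|
| ES$_{\rm unlink}$ | any | λ → ∞, $2n\ge\lambda^{10}$ | $p^*$ |
| ES$_{\rm Dw/o}$ | axis | λ → ∞, $2n\ge\lambda^{10}$ | $p^*$ |
| ES$_{\rm DG}$ | axis | λ → ∞, $n/\log^{10}\lambda\to\infty$ | $p^*$ |
| ES$_{\rm DA}$ | axis | λ → ∞, $n/\log^{10}\lambda\to\infty$ | none |
| ES$_{\rm Dw/o}$, ES$_{\rm DG}$ | diagonal | λ fixed, $n\to\infty$ | 1/2 |

We have run no simulations. For the ES$_{\rm unlink}$ with λ = 20, Hansen (2006, Table 1) reports an increase of log σ for $1\le\mu\le11$ and a decrease for $12\le\mu\le19$. Since $20p^*=11.6\ldots$, the rule $\mu<p^*\lambda$ reproduces this classification. His runs use $n=2$, far outside the regime of Theorem 2, so the agreement is not a consequence of the theorem.

## 7 Summary and Conclusions

Selection favors a slightly larger step-size when the offspring density is falling at the cut. If the fitness is copied from a single parent, a large population takes the shape of a skewed travelling wave. The slope of the offspring density at the cut is then a positive multiple of $\zeta(3/2)/\sqrt{2\pi}-\sqrt{2\log(\lambda/\mu)}$. Three conclusions follow.

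- The shift of the boundary in the ES$_{\rm unlink}$ persists in large populations. For small τ the critical ratio is $\exp(-\zeta(3/2)^2/(4\pi))$.
- With dominant recombination, success on one linear function does not imply success on all of them. A test on $x_1$ alone can miss premature convergence on a rotated function.
- The bias of arithmetic recombination adds $\tau^2/2$ to the rate, while adverse selection removes less than $0.28\,\tau^2$. In the regime of Theorem 1, this bias masks the failure of σSA at every truncation ratio.

We have not optimized the conditions on τ, and the theorems do not cover λ → ∞ at fixed τ. The critical ratio also remains open for gradients with a fixed number, at least two, of nonzero coordinates.
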